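# A SHARP EMBEDDING THEOREM FOR FAMILIES OF POSITIVE HULLS WITH APPLICATION TO SEMI-INFINITE AND STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a family of closed, pointed positive hulls in $\mathbb R^m$, we ask when all its members are images of one finite-dimensional cone $K$ under matrices that annihilate no ray of $K$. This happens exactly when the family has finite packing dimension. If that dimension is at most $D$, then $K$ can be found in dimension $m+\lfloor 2D\rfloor+1$, and for $m\ge3$ this number is best possible for every $D$. For cones of constant dimension indexed by a compact metric space, the matrices can be chosen continuously exactly when the family is continuous and has finite box dimension. We also determine which families of $n$-dimensional normed spaces have a finite-dimensional universal space in the sense of Mazur. Hölder families of semi-infinite systems with Slater points and bounded feasible sets turn out to be right-hand side perturbations of a single system. Finite, convex, semialgebraic recourse costs are, locally in the decision and up to a scalar weight, those of a generalized linear program with fixed and complete recourse.

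**Key words.** positive hull, universal convex body, packing dimension, metric entropy, random recourse

**AMS subject classifications.** 49J53, 52A20, 46B04, 90C15, 90C34

## 1. Introduction

Let $\{W(p),\ p\in P\}$ be subsets of $\mathbb R^m$, $m\geq2$, and put $C(p)=\operatorname{cl}\operatorname{pos}W(p)$. The dependence of $C(p)$ on $p$ has been studied at two levels. Walkup and Wets [19] took $W(p)$ to be the columns of a matrix $A(p)$, so that $C(p)=A(p)\mathbb R^k_+$. Luc and Wets [14] allowed arbitrary sets, as semi-infinite programs and generalized linear recourse require. Their conditions for outer semicontinuity must then control the generators near the origin, near the horizon, and near the lineality space.

Our question is how much larger the second setting really is. When can one write

$$C(p)=A(p)K,\qquad K\cap\ker A(p)=\{0\},\tag{1.1}$$

with a single closed, pointed, finite-dimensional convex cone $K$? The kernel condition is polar to the Slater condition. Under it, $AK$ is a locally Lipschitz function of $A$, so (1.1) replaces a perturbation of an infinite set by a well-posed perturbation of a matrix.

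The answer depends only on the metric size of the family. A representation (1.1) of pointed cones exists if and only if the family has finite packing dimension. For $m\ge3$, the least dimension of $K$ that serves all families of dimension at most $D$ is exactly

$$m+\lfloor 2D\rfloor+1$$

(Theorem 4.1). Nothing is assumed about the smoothness or the faces of the cones. The count resembles Whitney's embedding theorem, but here the factor 2 comes from curvature: a convex surface typically leaves its tangent plane at a quadratic rate. Theorem 5.1 is the continuous counterpart, for compact $P$ and cones of constant dimension and lineality. Among such families of finite box dimension, the mechanism of Walkup and Wets accounts for every instance of continuity, once the orthant is replaced by a suitable fixed cone.

In polar form, the question is an old one. In Problem 41 of the Scottish Book, Mazur asked for a three-dimensional normed space containing every two-dimensional one isometrically. Grünbaum [9] and Bessaga [3] answered negatively, the latter for every finite dimension. Klee [12] studied convex bodies that contain each member of a given family, up to affine equivalence or similarity, as a section through the interior. He obtained lower bounds on their dimension for families of polytopes. Melzak [15] constructed such a body for triangles up to similarity; see also [17] and, for stacking a sequence of sections, [8]. If sections may lie in the boundary, there is no obstruction at all [10]. The necessity of finite dimension in our results is essentially the Lipschitz argument of Bessaga and Klee. To our knowledge, its sufficiency and the sharp count are new. They yield a description of the families that have a universal body or a universal normed space (Corollaries 4.3 and 4.4). The closest positive result we know is the embedding theorem of Burago and Ivanov [6] for compact smooth Finsler manifolds.

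The constructions recode the parameter so that distances become squared distances, in the spirit of Assouad [1]. Recoding a parameter to make linear cuts tight also underlies the binary expansions of [20]. The lower bound is an entropy comparison of the kind introduced by Vitushkin; cf. [13]. These are existence results, and we make no claim of computational efficiency. The recodings are irregular, and Example 5.4 shows that they cannot always be both continuous and semialgebraic. The last two sections return to the applications treated in [14].

## 2. Regular images

A *cone* is a closed convex cone other than $\{0\}$. It is *proper* if it is pointed and has nonempty interior. We write $C^*=\{u\mid\langle u,x\rangle\ge0\ \forall x\in C\}$, $\operatorname{lil}C$ for the lineality space, $\mathbb B$ for the unit ball, and $d_H$ for the Hausdorff distance. A *convex body* is a compact convex set with nonempty interior. For a compact convex set $F$, let $\widehat F=\operatorname{pos}(\{1\}\times F)$. The distance

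$$\mathrm{dl}(C,C')=\max\Big\{\sup_{x\in C\cap\mathbb B}d(x,C'),\ \sup_{x\in C'\cap\mathbb B}d(x,C)\Big\}$$

metrizes Painlevé–Kuratowski convergence of cones, and $C\mapsto C^*$ is an isometry for it [19]. The letter $c$ denotes positive constants that may change from line to line.

For a metric space $X$, let $\mathcal N(X,\epsilon)$ be the least number of sets of diameter at most $\epsilon$ that cover $X$. The (upper) *box dimension* and the *packing dimension* are

$$\dim_BX=\limsup_{\epsilon\downarrow0}\frac{\log\mathcal N(X,\epsilon)}{\log(1/\epsilon)},\qquad \dim_PX=\inf\Big\{\sup_l\dim_BX_l\ \Big|\ X=\bigcup_{l\in\mathbb N}X_l\Big\}.$$

An $\alpha$-Hölder map increases them by at most the factor $1/\alpha$. Families of cones carry the distance $\mathrm{dl}$, and families of compact sets carry $d_H$. By Bronshtein's theorem [5], the family $\mathcal K_k$ of nonempty compact convex subsets of the unit ball of $\mathbb R^k$, $k\ge2$, satisfies

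$$\log\mathcal N(\mathcal K_k,\epsilon)\le c_k\,\epsilon^{-(k-1)/2},\qquad0<\epsilon<1.\tag{2.1}$$

Let $K\subset\mathbb R^M$ be proper. An $m\times M$ matrix $A$ is *regular* for $K$ if $K\cap\ker A=\{0\}$ or, equivalently, if the range of $A^\top$ meets $\operatorname{int}K^*$. Then $AK$ is a closed, pointed cone, and $(AK)^*=\{u\mid A^\top u\in K^*\}$. We call $K$ *universal* for a family $\mathcal C$ if every member of $\mathcal C$ equals $AK$ for some regular $A$. After scaling, each regular matrix belongs to one of the sets

$$\mathcal A_j(K)=\{A\mid\|A\|\le1,\ |Ak|\ge|k|/j\ \ \forall k\in K\},\qquad j=1,2,\dots.$$

**LEMMA 2.1** (Lipschitz estimates).

(a) *If $A\in\mathcal A_j(K)$ and $A'\in\mathcal A_j(K')$, then $\mathrm{dl}(AK,A'K')\le j\,(\|A-A'\|+\mathrm{dl}(K,K'))$.*

(b) *Let $|u|=1$, and suppose that $|x|\le\kappa\langle u,x\rangle$ on the cones $C$ and $C'$. Their sections $F,F'$ by the hyperplane $\langle u,x\rangle=1$ satisfy*
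$$\mathrm{dl}(C,C')\le d_H(F,F')\le(\kappa+\kappa^2)\,\mathrm{dl}(C,C').$$

*Proof.* (a) If $k\in K$ and $|Ak|\le1$, then $|k|\le j$. For the projection $k'$ of $k$ on $K'$, we have $|Ak-A'k'|\le j\|A-A'\|+j\,\mathrm{dl}(K,K')$.

(b) Each point of $C\cap\mathbb B$ is $ty$ with $y\in F$ and $0\le t\le1$, which gives the first inequality. Given $x\in F$, choose $t\ge0$ and $y\in F'$ with $|x-ty|\le\kappa\,\mathrm{dl}(C,C')$. Applying $u$ gives $|1-t|\le\kappa\,\mathrm{dl}(C,C')$. Since $|y|\le\kappa$, the second inequality follows. ∎

## 3. Codes

We need bounded maps into Euclidean space that expand distances by a power. The first lemma is essentially known; see Balka and Keleti [2]. We include a proof for the sake of measurability.

**LEMMA 3.1** (Borel codes). *Let $(X,\delta)$ be a metric space with $\dim_BX<\theta N$, where $\theta>0$ and $N\in\mathbb N$. There is a bounded Borel map $\gamma:X\to\mathbb R^N$ such that $|\gamma(x)-\gamma(y)|\ge\delta(x,y)^\theta$ for all $x,y$.*

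*Proof.* After completion and scaling, $X$ is compact with diameter at most 1. Fix $\dim_BX<s<t<\theta N$. Choose sets $X_0\subset X_1\subset\cdots$, with $X_j$ maximal among those whose points are more than $2^{-j}$ apart. Then $X_0$ is a singleton, $|X_j|\le c2^{js}$, and each point of $X$ is within $2^{-j}$ of $X_j$.

Form a tree with levels $X_j$ by giving each point of $X_{j+1}$ a parent in $X_j$ at distance at most $2^{-j}$. Every infinite branch converges in $X$. Every $x\in X$ is the limit of a branch: the nodes $a\in X_j$ with $\delta(a,x)\le2^{1-j}$ form an infinite subtree, and König's lemma applies.

Number each level $1,\dots,|X_j|$ so that children of earlier parents come first. If the nodes of a branch $\omega$ have numbers $\nu_j$, put $\tau(\omega)=\sum_j2^{-jt}\nu_j$. This function is continuous on the compact space of branches. If two branches first differ at level $j$, their values differ by at least $2^{-jt}$, and their limits are at most $2^{3-j}$ apart. Let $\tau(x)$ be the least value over the branches converging to $x$. Then $\tau$ is bounded and lower semicontinuous on $X$, and

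$$|\tau(x)-\tau(y)|\ge(\delta(x,y)/8)^t.$$

Next, choose an integer $b\geq 2$ with $b^{N\theta/t}\ge2b$. Expand $r\in[0,1)$ in base $b^N$, identify its digits with vectors $d_i\in\{0,\dots,b-1\}^N$, and put $\chi(r)=\sum_{i\ge1}(2b)^{-i}d_i$. If the expansions of $r$ and $r'$ first differ at position $i$, then $|\chi(r)-\chi(r')|\ge\frac12(2b)^{-i}$. Hence

$$|r-r'|^{\theta/t}\le(2b)^{1-i}\le4b\,|\chi(r)-\chi(r')|.$$

For $\Lambda>\sup\tau$, a large multiple of $\chi(\tau/\Lambda)$ has the required properties. ∎

Continuity can be had with more coordinates. The random choice below is in the spirit of Hunt and Kaloshin [11].

**LEMMA 3.2** (continuous codes). *If $(X,\delta)$ is compact and $N>16\dim_BX$, there is a continuous $\gamma:X\to\mathbb R^N$ such that $|\gamma(x)-\gamma(y)|^2\ge\delta(x,y)$ for all $x,y$.*

*Proof.* Fix $s>\dim_BX$ and $0<H<H'<1/4$ with $s/H<N/4$. Normalize $X$ and choose $X_j$ as above. Let $\beta_j=2^{j-1}\log(16|X_j|)$, and let $\psi_j(x)\in\mathbb R^{X_j}$ be the unit vector proportional to $(e^{-\beta_j\delta(x,a)})_{a\in X_j}$.

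Corresponding coordinates of $\psi_j(x)$ and $\psi_j(y)$ have ratio at most $e^{2\beta_j\delta(x,y)}$. Therefore

$$|\psi_j(x)-\psi_j(y)|\le\min\{2,\ 3\beta_j\delta(x,y)\}.$$

The coordinates of $\psi_j(x)$ with $\delta(x,a)\ge2^{1-j}$ have squared sum at most $1/16$. Thus $\delta(x,y)\ge2^{2-j}$ implies $\langle\psi_j(x),\psi_j(y)\rangle\le1/2$, and hence $|\psi_j(x)-\psi_j(y)|\ge1$. Define $\sigma(x,y)^2=\sum_j2^{-j/2}|\psi_j(x)-\psi_j(y)|^2$. Since $\beta_j=O(j2^j)$, we obtain

$$(\delta/8)^{1/4}\le\sigma\le c\,\delta^{H'}.$$

Let $G_j$ be independent $N\times|X_j|$ matrices with independent standard Gaussian entries. On the countable set $\bigcup_kX_k$, put $Z(a)=\sum_j2^{-j/4}G_j\psi_j(a)$. The increment $Z(a)-Z(b)$ is centered Gaussian with covariance $\sigma(a,b)^2I$. Its norm exceeds $k\sigma(a,b)$ with probability at most $2Ne^{-k^2/(2N)}$. By the Borel–Cantelli lemma, almost surely there is a constant $c$ such that

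$$|Z(a)-Z(b)|\le c(k+1)\delta(a,b)^{H'}\qquad\text{for all }k\text{ and all }a,b\in X_k.$$

Let $x_k$ be a point of $X_k$ nearest to $x$. Summing consecutive increments shows that $Z(x_k)$ has a limit $\gamma(x)$, that $|\gamma(x)-Z(x_k)|\le c2^{-kH}$, and that $\gamma$ is $H$-Hölder.

Given $j\ge2$, take $k=\lceil j/(2H)\rceil\ge2j$. There are at most $c2^{js/H}$ pairs $a,b\in X_k$. For each pair with $\delta(a,b)\ge2^{-j-1}$,

$$\operatorname{Prob}\big(|Z(a)-Z(b)|\le j2^{-j/2}\big)\le c\,(j2^{-j/4})^N.$$

Since $s/H<N/4$, almost surely none of these events occurs for large $j$. For such $j$, if $\delta(x,y)\ge2^{-j}$, then $\delta(x_k,y_k)\ge2^{-j-1}$, and so

$$|\gamma(x)-\gamma(y)|\ge(j-2c)2^{-j/2}\ge2^{-j/2}.$$

A large multiple of one realization of $\gamma$ proves the lemma. ∎

To reach the optimal dimension, we place the codes in hyperbolic space. For $z=(z_0,\bar z)\in\mathbb R^{1+N}$, put

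$$[z,z']=z_0z_0'-\langle\bar z,\bar z'\rangle,\qquad\mathbb L=\{z\mid z_0\ge|\bar z|\},\qquad\mathbb H=\{z\in\mathbb L\mid[z,z]=1\}.$$

Note that $\mathbb H\subset\operatorname{int}\mathbb L$, and that $[z,z']>0$ whenever $z\in\mathbb H$ and $0\ne z'\in\mathbb L$.

**LEMMA 3.3** (hyperbolic codes). *Let $\{G_i,\ i\in I\}$ be convex bodies in $\mathbb R^n$. Suppose that $I$ is partitioned into countably many sets $I_l$, with $\dim_B\{G_i\mid i\in I_l\}<N/2$ and $r_l\mathbb B\subset G_i\subset R_l\mathbb B$ for $i\in I_l$, where $r_l>0$. Then there are $z_i\in\mathbb H$ such that*

$$G_{i'}\subset[z_i,z_{i'}]\,G_i\qquad\text{for all }i,i'\in I.\tag{3.1}$$

*Proof.* For $a\in\mathbb R^N$, let $z(a)=(\cosh|a|,\ (\sinh|a|)\,a/|a|)$, with $z(0)=(1,0)$. If $a,a'$ have norms $r,r'$ and make an angle $\varphi$, then

$$[z(a),z(a')]=\cosh(r-r')+\sinh r\sinh r'\,(1-\cos\varphi)\ge1+\tfrac12|a-a'|^2.$$

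Lemma 3.1 with $\theta=1/2$ gives, for each $l$, a bounded set of points $a_i$, $i\in I_l$, with $\frac12|a_i-a_{i'}|^2\ge d_H(G_i,G_{i'})/r_l$. Translate these bounded sets one after another, so that the squared distance between the $l$th and the $l'$th is at least $2\max\{R_l/r_{l'},R_{l'}/r_l\}$ when $l\ne l'$. Put $z_i=z(a_i)$.

Within $I_l$, (3.1) follows from $G_{i'}\subset(1+d_H(G_i,G_{i'})/r_l)G_i$. For $i\in I_l$ and $i'\in I_{l'}$ with $l\neq l'$, it follows from $G_{i'}\subset(R_{l'}/r_l)G_i$. ∎

## 4. Universal cones

**THEOREM 4.1** (the embedding theorem). *Let $\mathcal C$ be a family of pointed cones in $\mathbb R^m$, and let $N\ge0$ be an integer.*

(a) *If $\dim_P\mathcal C<N/2$, then $\mathcal C$ has a universal cone in $\mathbb R^{m+N}$.*

(b) *If $\mathcal C$ has a universal cone in $\mathbb R^M$, then $\dim_P\mathcal C\le mM$.*

(c) *If $m\ge3$, some compact family of proper cones in $\mathbb R^m$ has box dimension at most $N/2$ and no universal cone of dimension $m+N$ or less.*

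*Thus, for $m\ge3$ and $D\ge0$, the least dimension in which every family of packing dimension at most $D$ has a universal cone is $m+\lfloor2D\rfloor+1$.*

*Proof.* Put $n=m-1$. We begin with (a).

CLAIM 1. *There are convex bodies $G_C\subset\mathbb R^n$, $C\in\mathcal C$, satisfying the hypotheses of Lemma 3.3, and regular matrices $L_C$ such that $C=L_C\widehat{G_C}$.*

For each $C$, choose a vector $u$ from a fixed countable dense subset of the unit sphere, and an integer $\kappa$, such that $|x|\le\kappa\langle u,x\rangle$ on $C$. Let $F=\{x\in C\mid\langle u,x\rangle=1\}$ and $r=\dim F$. Choose a coordinate projection $\pi:\mathbb R^m\to\mathbb R^r$ that is bijective on the affine hull of $F$. Choose a ball in $\pi F$ with rational center $y$ and positive rational radius. Set

$$G_C=(\pi F-y)\times[-1,1]^{n-r}.$$

Some affine map $\alpha$ carries $G_C$ onto $F$. The linear map defined by $L_C(1,v)=\alpha(v)$ is regular for $\widehat{G_C}$ and carries it onto $C$.

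There are only countably many possible choices above. We can therefore partition $\mathcal C$ into countably many parts of box dimension less than $N/2$, on each of which the choices are constant. On each part, the bodies $G_C$ lie between two fixed balls centered at 0, and $C\mapsto G_C$ is Lipschitz by Lemma 2.1(b). This proves the claim.

Take the points $z_C$ supplied by Lemma 3.3, and define

$$K=\operatorname{cl}\operatorname{pos}\Big((\mathbb L\times\{0\})\cup\bigcup_{C\in\mathcal C}\{z_C\}\times G_C\Big)\subset\mathbb R^{1+N}\times\mathbb R^n,\qquad A_C(z,v)=([z_C,z],\,v).$$

By (3.1), $A_C$ maps all the generators into $\widehat{G_C}$. It maps $\{z_C\}\times G_C$ onto $\{1\}\times G_C$. Hence $A_CK=\widehat{G_C}$.

Suppose $(z,v)\in K$ and $[z_C,z]=0$. Then $z=0$ because $z\in\mathbb L$, and $v=0$ because $(0,v)\in\widehat{G_C}$. Thus $[z_C,z]>0$ on $K\setminus\{0\}$, so $K$ is pointed and $A_C$ is regular. The generators span $\mathbb R^{m+N}$, so $K$ is proper. Since $C=L_CA_CK$, (a) follows.

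For (b), Lemma 2.1(a) shows that $\mathcal C$ is covered by Lipschitz images of the bounded sets $\mathcal A_j(K)\subset\mathbb R^{mM}$.

We turn to (c). If $K$ is universal, so is $K\times\mathbb R_+$. It is therefore enough to exclude dimension $M=m+N$. After a linear change of variables, a proper cone in $\mathbb R^M$ is *normalized*, meaning that it is $\widehat S$ for a convex body $S\subset\mathbb B$.

We use Dudley's balls with caps removed [7]. For small $\eta>0$, choose $q\ge c\eta^{-(m-2)/2}$ unit vectors $u_i\in\mathbb R^n$ with $\langle u_i,u_{i'}\rangle\le1-\eta$ for $i\ne i'$. Let $\mathcal E_\eta$ consist of the $2^q$ bodies

$$\{x\in\mathbb B\mid\langle u_i,x\rangle\le1-\eta\ \ \forall i\in J\},\qquad J\subset\{1,\dots,q\}.$$

They lie between $(1-\eta)\mathbb B$ and $\mathbb B$. Any two are at least $\eta$ apart, since $u_i$ belongs to the body whenever $i\notin J$.

We choose inductively numbers $\eta_j$ and lists $E_{j,1},\dots,E_{j,n_j}$ of members of $\mathcal E_{\eta_j}$. Suppose the levels below $j$ have been chosen. For a *prefix* $\alpha=(\omega_1,\dots,\omega_{j-1})$, with $1\le\omega_l\le n_l$, and for $E\in\mathcal E_\eta$, put

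$$F_\alpha(E)=\sum_{l<j}2^{-l}E_{l,\omega_l}+2^{-j}E+2^{-j}\mathbb B\subset\mathbb B,\qquad C_\alpha(E)=\widehat{F_\alpha(E)}.$$

Let $\rho=2^{-j}\eta/20$. Adding a common convex summand preserves Hausdorff distance. Lemma 2.1(b), with $\kappa=\sqrt2$, therefore gives

$$\mathrm{dl}(C_\alpha(E),C_\alpha(E'))\ge5\rho\qquad\text{for }E\ne E'.\tag{4.1}$$

Let $\ell=\lceil\eta^{-N/2}\log(1/\eta)\rceil$. Call a list $(E_1,\dots,E_\ell)\in(\mathcal E_\eta)^\ell$ *representable* if there are a prefix $\alpha$, a normalized cone $K\subset\mathbb R^M$, and matrices $A_i\in\mathcal A_j(K)$ such that $\mathrm{dl}(A_iK,C_\alpha(E_i))\le\rho$ for every $i$.

CLAIM 2. *For all sufficiently small $\eta$, some list is not representable.*

Partition the normalized cones, and also the matrices of norm at most 1, into as few cells of diameter at most $\rho/j$ as possible. Suppose two representable lists have the same prefix and the same cells for $K,A_1,\dots,A_\ell$. By Lemma 2.1(a), their corresponding cones $C_\alpha(E_i)$ are within $4\rho$ of each other. By (4.1), the lists coincide.

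By (2.1) and Lemma 2.1(b), the logarithm of the number of representable lists is thus at most

$$c_j\big(\eta^{-(M-2)/2}+\ell\log(1/\eta)\big),$$

with $c_j$ independent of $\eta$. The logarithm of the number of all lists is $q\ell\log2$. This is larger for small $\eta$, because

$$q\ell\ge c\,\eta^{-(M-2)/2}\log(1/\eta)\qquad\text{and}\qquad q/\log(1/\eta)\to\infty.$$

The last limit uses $m\ge3$. This proves the claim.

At level $j$, take such a list and denote its parameters by $\eta_j,\rho_j$ and $n_j=\ell$. We choose $\eta_j<1/3$ so small that also $n_1\cdots n_{j-1}\le\log(1/\eta_j)$ and, if $j>1$, $\eta_j\le\rho_{j-1}$. For $\omega\in\prod_j\{1,\dots,n_j\}$, put

$$F_\omega=\sum_{j\ge1}2^{-j}E_{j,\omega_j}.$$

These bodies lie between $\frac12\mathbb B$ and $\mathbb B$. If $\omega$ and $\omega'$ agree through position $j$, then $d_H(F_\omega,F_{\omega'})\le\eta_{j+1}$. Hence the family $\{F_\omega\}$ is compact, and for $\eta_{j+1}\le\epsilon<\eta_j$ its covering number is at most

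$$n_1\cdots n_j\le2\epsilon^{-N/2}\log^2(1/\epsilon).$$

So this family, and with it the family of cones $\widehat{F_\omega}$, has box dimension at most $N/2$.

Finally, let $K\subset\mathbb R^M$ be any normalized cone. Having chosen $\alpha=(\omega_1,\dots,\omega_{j-1})$, use nonrepresentability to choose $\omega_j$ such that

$$\mathrm{dl}\big(AK,\,C_\alpha(E_{j,\omega_j})\big)>\rho_j\qquad\text{for all }A\in\mathcal A_j(K).$$

For each $j$, the resulting cone $\widehat{F_\omega}$ is within $\eta_{j+1}\le\rho_j$ of $C_\alpha(E_{j,\omega_j})$. It is therefore not $AK$ for any $A\in\bigcup_j\mathcal A_j(K)$, and $K$ is not universal. ∎

The factor 2 is needed even for families parametrized by a cube.

**COROLLARY 4.2** (Hölder families). *Let $0<\alpha\le1$. Every $\alpha$-Hölder family of pointed cones in $\mathbb R^m$ indexed by $[0,1]^d$ has a universal cone in $\mathbb R^{m+N}$ if $N>2d/\alpha$. If $m\ge3$ and $0\le N<2d/\alpha$, some such family has none.*

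*Proof.* The first assertion follows from Theorem 4.1(a). For the second, the bodies $F_\omega$ above form a family of box dimension less than $d/\alpha$. By Lemma 3.1 with $\theta=1/\alpha$, this family is an $\alpha$-Hölder image of a subset of $[0,1]^d$, which we may take to be closed. Whitney's extension operator preserves $\alpha$-Hölder bounds up to a constant and forms convex combinations of the given values [18, Chapter VI, section 2]. Applied to support functions, it extends the family of bodies to the whole cube. The associated cones have no universal cone in $\mathbb R^{m+N}$. ∎

For this restricted class of families, we do not settle the case $N=2d/\alpha$. We next treat the problems of Klee and Mazur.

**COROLLARY 4.3** (universal bodies). *Let $\mathcal F$ be a family of convex bodies in $\mathbb R^n$.*

(a) *If $\dim_P\mathcal F<N/2$, there is a proper cone $K\subset\mathbb R^{1+N}\times\mathbb R^n$ such that each $F\in\mathcal F$ is a translate of $\{x\mid(z_F,x)\in K\}$, for some $z_F$ with $(z_F,0)\in\operatorname{int}K$. Moreover, one convex body in $\mathbb R^{N+n}$ has a homothetic copy of each $F$ as a section through its interior.*

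(b) *If every $F\in\mathcal F$ is affinely equivalent to a section through the interior of one finite-dimensional convex body, then $\dim_P\mathcal F<\infty$.*

*Proof.* (a) Let $G_F=F-y_F$, with $y_F$ a rational interior point of $F$. After a countable partition, Lemma 3.3 applies. Define

$$K=\{(z,x)\mid z\in\mathbb L,\ x\in[z_F,z]\,G_F\ \ \forall F\in\mathcal F\}.$$

This is a pointed cone, and by (3.1) its slice at $z_F$ is $G_F$. It also contains $\mathbb L\times\{0\}$, so $(z_F,0)$ is an interior point. The section of $K$ by $z_0=1$ is the required body.

(b) Write $F=\{x\mid Bx+b\in S\}$, where $S$ is the given body, $B$ is injective, and $Bx+b\in\operatorname{int}S$ for some $x$. Then $(\widehat F)^*$ is a regular image of $(\widehat S)^*$. Apply Theorem 4.1(b), the isometry of polarity, and Lemma 2.1(b). ∎

For instance, one convex body of dimension $n+2nr+1$ has interior sections similar to all $n$-dimensional polytopes with at most $r$ vertices.

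**COROLLARY 4.4** (universal normed spaces). *The members of a family of $n$-dimensional real normed spaces embed linearly and isometrically in one finite-dimensional normed space if and only if the family has finite box dimension in the logarithmic Banach–Mazur distance.*

*Proof.* The $n$-dimensional subspaces of a fixed space form a Lipschitz image of a compact set of orthonormal frames. This gives necessity, as in [3].

Conversely, represent the dual spaces by unit balls $G$ with $\mathbb B\subset G\subset\sqrt n\,\mathbb B$. If two of these spaces are at distance at most $\epsilon\le1$, one ball is within $c\epsilon$ of an image of the other under a matrix of bounded norm. Covering these matrices by an $\epsilon$-net shows that the balls form a family of finite box dimension.

Take a code $\gamma$ from Lemma 3.1 with $\theta=1/2$, and let $y_G$ be the unit vector proportional to $(1,\gamma(G))$. As $\gamma$ is bounded, $\langle y_G,y_{G'}\rangle^2\le1-c\,d_H(G,G')$. For an integer $k\ge1/c$, it follows that

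$$\langle y_G,y_{G'}\rangle^{2k}\,G'\subset(1+d_H(G,G'))^{-1}G'\subset G.$$

Let $S$ be the closed convex hull of all the sets $G\otimes y_G^{\otimes2k}$. It is the unit ball of a norm on its span, and contraction with $y_G^{\otimes2k}$ maps it onto $G$. Thus all the dual spaces are quotients of one finite-dimensional space. The original spaces are subspaces of its dual. ∎

## 5. Continuous families

We now ask that the matrices depend continuously on the parameter, and we allow lineality. When $K$ is an orthant, condition (b) below is the situation considered by Walkup and Wets [19].

**THEOREM 5.1** (continuous representation). *Let $P$ be a compact metric space. Let $C(p)\subset\mathbb R^m$, $p\in P$, be cones that are not subspaces, and suppose that $C(p)$ and $L(p)=\operatorname{lil}C(p)$ have constant dimensions. The following are equivalent:*

(a) *The mapping $C(\cdot)$ is continuous, and its range has finite box dimension $D$.*

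(b) *The mapping $L(\cdot)$ is continuous, and there are a proper cone $K\subset\mathbb R^M$ and continuous matrices $A(p)$ such that*
$$C(p)=L(p)+A(p)K,\qquad A(p)k\notin L(p)\ \text{ for }0\ne k\in K.$$

*When they hold, one can take $M\le m+\lfloor16D\rfloor+3$.*

*Proof.* Assume (b), and let $R(p)$ be the orthogonal projector onto $L(p)$. The matrices $B(p)=(I-R(p))A(p)$ are regular. By compactness, a common multiple of them lies in one set $\mathcal A_j(K)$. The sum $C(p)=L(p)+B(p)K$ is orthogonal, so Lemma 2.1(a) gives

$$\mathrm{dl}(C(p),C(q))\le\|R(p)-R(q)\|+c\,\|B(p)-B(q)\|.$$

This implies (a).

Assume (a). Let $\Pi(p)$ be the orthogonal projector onto the span of $C(p)$. That span is inner semicontinuous, and $L(\cdot)$ is outer semicontinuous. Both have constant dimension, so both are continuous.

The cones $\widetilde C(p)=C(p)+\ker\Pi(p)$ have nonempty interior and are inner semicontinuous. Locally in $p$, they therefore contain a common ball [16, Proposition 4.15]. Scaling and a partition of unity give a continuous $e(p)$ with $e(p)+\mathbb B\subset\widetilde C(p)$.

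Apply Lemma 3.2 to the range of $C(\cdot)$, with $N=\lfloor16D\rfloor+1$. We obtain a continuous $\gamma:P\to\mathbb R^N$ with $|\gamma(p)-\gamma(q)|^2\ge\mathrm{dl}(C(p),C(q))$. The set

$$V=\{(v,1,\gamma(q),|\gamma(q)|^2)\mid q\in P,\ v\in C(q)\cap L(q)^\perp,\ |v|=1\}$$

is compact and lies in a hyperplane missing the origin. Hence $K=\operatorname{pos}V$ is proper in its span. Define

$$A(p)(v,t,g,s)=\Pi(p)\Big(v+2\big(t|\gamma(p)|^2-2\langle\gamma(p),g\rangle+s\big)e(p)\Big).$$

The image of a point of $V$ is $\Pi(p)(v+2\lambda e(p))$, where $\lambda=|\gamma(p)-\gamma(q)|^2$ and $v\in C(p)+\lambda\mathbb B$. If $\lambda>0$, then $v+2\lambda e(p)\in\operatorname{int}\widetilde C(p)$, so the image is in the relative interior of $C(p)$. If $\lambda=0$, then $C(q)=C(p)$ and the image is $v$. In both cases it lies in $C(p)\setminus L(p)$, a set closed under positive combinations. Taking $q=p$ produces every unit vector of $C(p)\cap L(p)^\perp$. This proves (b). ∎

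If the dimension drops, the conclusion can fail, even when $K$ is allowed to move.

**Example 5.2** (necessity of constant dimension). For $0\le p_2\le p_1\le1$, let

$$C(p)=\operatorname{pos}\Big\{\Big(1,\ t,\ t^2,\ \frac{p_1^2}{p_1+tp_2}\Big)\ \Big|\ 0\le t\le1\Big\},$$

where the last coordinate is 0 at $p=0$. This is a Lipschitz family of pointed cones. It has no representation $C(p)=A(p)K(p)$ in which $A(\cdot)$ is continuous and the cones $K(p)\subset\mathbb R^M$ have constant dimension and are inner semicontinuous at 0.

*Detail.* Suppose such a representation exists. Choose $k_t\in K(0)$ with $A(0)k_t=(1,t,t^2,0)$. Fix $\theta\in[0,1]$, and let $p=(s,s\theta)$ with $s\downarrow0$. Let $a(p)$ be the projection of the last row of $A(p)$ onto the span of $K(p)$.

As in the preceding proof, $K(p)$ contains a relative unit ball with bounded center. On $C(p)$ we have $0\le x_4\le sx_1$. Hence $|a(p)|\le cs$, and along some sequence $a(p)/s$ converges to a vector $a_\theta$.

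Choose $k_t(p)\in K(p)$ tending to $k_t$. For some nonnegative measures $\mu_s$ on $[0,1]$,

$$A(p)k_t(p)=\int\Big(1,\tau,\tau^2,\frac s{1+\theta\tau}\Big)\,d\mu_s(\tau).$$

The first three coordinates tend to $(1,t,t^2)$, so $\mu_s$ tends weakly to the unit mass at $t$. The last coordinate then gives $\langle a_\theta,k_t\rangle=1/(1+\theta t)$ for all $\theta$ and $t$. The functions $t\mapsto1/(1+\theta t)$ would thus span a space of dimension at most $M$. But they are linearly independent.

For semialgebraic families, the irregular codes can be avoided if one gives up continuity and the bound on $M$. We use the cellular Yomdin–Gromov lemma of Binyamini and Novikov [4] in the following form. Every bounded semialgebraic subset of $\mathbb R^d\times\mathbb R^n$ is the union of the images of finitely many injective semialgebraic $C^2$ maps

$$U_i\times U_i'\ni(s,\tau)\mapsto(\Gamma_i(s),\psi_i(s,\tau)).\tag{5.1}$$

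Here $U_i,U_i'$ are bounded open cubes, possibly of dimension 0, each $\Gamma_i$ is injective, and all derivatives of order at most 2 are bounded.

**PROPOSITION 5.3** (semialgebraic families). *Let $P\subset\mathbb R^d$.*

(a) *A uniformly bounded semialgebraic family of nonempty compact sets indexed by $P$ has box dimension at most $d$.*

(b) *A semialgebraic family of pointed cones indexed by $P$ has a representation (1.1) in which $K$ and $A(\cdot)$ are semialgebraic.*

*Proof.* After a semialgebraic change of parameter, $P$ is bounded.

(a) Apply (5.1) to the graph of the family. Let $J(p)=\{i\mid p\in\Gamma_i(U_i)\}$ and $s(p)=(\Gamma_i^{-1}(p))_{i\in J(p)}$. If $J(p)=J(q)$, the sets with parameters $p$ and $q$ are within Hausdorff distance $c|s(p)-s(q)|$. For each value of $J$, the vectors $s(p)$ form a bounded semialgebraic set of dimension at most $d$. Such a set has box dimension at most $d$, again by (5.1).

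(b) Use the construction of Claim 1 without its countability restrictions, followed by John's theorem and semialgebraic choice. This reduces the problem to $C(p)=\widehat{G(p)}$ with $\mathbb B\subset G(p)\subset n\mathbb B$. Apply (5.1) to the graph of $G$.

Let $\ell$ be the first-order Taylor polynomial of $\psi_i(\cdot,\tau)$ at $s_0$. There is a constant $\lambda$, independent of $i,s_0,\tau$, such that

$$\ell(s)\in(1+\lambda|s-s_0|^2)\,G(\Gamma_i(s)).$$

Covering each $U_i$ by finitely many smaller cubes, we may assume $\lambda\operatorname{diam}(U_i)^2\le1$. Then $(1-\lambda|s-s_0|^2)\ell(s)$ is a cubic selection of $G\circ\Gamma_i$ that takes the value $\psi_i(s_0,\tau)$ at $s_0$.

Let $S_i$ be the set of all polynomial selections of $G\circ\Gamma_i$ of degree at most 3. It is a semialgebraic convex body containing 0. Let $S$ be the convex hull of the $S_i$ in the direct sum of their spaces. The linear map

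$$(\phi_i)_i\mapsto\sum_{i\in J(p)}\phi_i(\Gamma_i^{-1}(p))$$

depends semialgebraically on $p$ and carries $S$ onto $G(p)$. Take $K=\widehat S$. ∎

**Example 5.4** (continuous or semialgebraic, but not both). For $p$ in the unit disk, let $F(p)$ be the convex hull of the disk and the point $p+p/|p|$, with $F(0)=\mathbb B$. Both Theorem 5.1 and Proposition 5.3 apply to $C(p)=\widehat{F(p)}$. However, no representation (1.1) has $A(\cdot)$ continuous and semialgebraic.

*Detail.* Suppose one does. By compactness, $|A(p)k|\ge\mu|k|$ on $K$ for some $\mu>0$. Fix $\rho>0$, and regard $A$ as a function of $\theta$ on the circle $p=\rho e^{i\theta}$. Put $w(\theta)=(1,(1+\rho)e^{i\theta})$. The two edges of $F(p)$ at its vertex give independent vectors $n_\pm(\theta)\in C(p)^*$, smooth in $\theta$ and orthogonal to $w(\theta)$.

At a point $\theta_0$ where $A$ is differentiable, choose $k\in K$ with $A(\theta_0)k=w(\theta_0)$. Then $|k|\le3/\mu$. The nonnegative functions $\langle n_\pm,Ak-w\rangle$ vanish at $\theta_0$, so $A'k-w'$ is a multiple of $w$ there. Since $w'\perp w$ and $|w'|\ge1$, we get $\|A'(\theta_0)\|\ge\mu/3$.

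The variation of $A$ around the circle is therefore bounded below independently of $\rho$. On the other hand, each entry has a uniformly bounded number of intervals of monotonicity, and its oscillation tends to 0 with $\rho$. This is a contradiction.

## 6. Application: Semi-infinite programs

Consider the feasible sets

$$S(p)=\{x\in\mathbb R^n\mid\langle a_t(p),x\rangle+\beta_t(p)\le0,\ t\in T\},\qquad p\in P\subset\mathbb R^d.$$

The index set $T$ is compact. The data are continuous in $t$, and $\alpha$-Hölder in $p$ uniformly in $t$.

**PROPOSITION 6.1** (reduction to one system). *Suppose that each system has a Slater point. There is a proper cone $K$ of dimension $n+\lfloor2d/\alpha\rfloor+2$ such that*

$$S(p)=\{x\mid B(p)x+b(p)\in K\}\qquad\text{for all }p\in P,$$

*for suitable $B(p)$ and $b(p)$, and each of these conic systems is strictly feasible. If every $S(p)$ is bounded, $B$ can be taken independent of $p$.*

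*Proof.* Let $C(p)$ be the positive hull of $(1,0)$ and the vectors $-(\beta_t(p),a_t(p))$. By the Slater condition it is closed and pointed, and $S(p)=\{x\mid(1,x)\in C(p)^*\}$.

Let $P_j$ be the set of $p\in P\cap j\mathbb B$ for which some unit vector has inner product at least $1/j$ with every generator. These sets cover $P$. For $p\in P_j$, a point of $C(p)\cap\mathbb B$ is a combination of generators with total weight at most $j$. Hence $C(\cdot)$ is $\alpha$-Hölder on $P_j$, and the family has packing dimension at most $d/\alpha$.

Theorem 4.1(a) gives $C(p)=A(p)K_0$ with $A(p)$ regular. Take $K=K_0^*$ and $B(p)x+b(p)=A(p)^\top(1,x)$. Slater points are mapped into $\operatorname{int}K$.

If every $S(p)$ is bounded, then $C(p)^*=\widehat{S(p)}$. By polarity and Lemma 2.1(b), the bodies $S(p)$ form a family of packing dimension at most $d/\alpha$. Corollary 4.3(a) then gives a representation with $Bx=(0,x)$. ∎

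In the bounded case, the new system reads $\langle u,Bx\rangle\ge-\langle u,b(p)\rangle$, with $u$ ranging over a compact base of $K^*$. Its index set and its left-hand side do not depend on $p$.

## 7. Application: Stochastic programs

In the generalized linear recourse model of [14, section 6], a convex set $\mathcal W\subset\mathbb R^{1+M}$ of costs and columns is fixed, and so is a matrix $T$. Given a right-hand side $h$, the recourse cost of a decision $x$ is $\Phi(h-Tx)$, where

$$\Phi(w)=\inf\Big\{\sum_jq_jy_j\ \Big|\ w=\sum_jt^jy_j,\ y_j\ge0,\ (q_j,t^j)\in\mathcal W\Big\}$$

and the sums are finite. We call $(\mathcal W,T)$ a *complete model with $M$ rows* if $\Phi$ is finite everywhere. Every finite sublinear function $\Phi$ arises in this way: take for $\mathcal W$ the convex hull of $\{(\Phi(t),t)\mid|t|=1\}$.

Only the right-hand side is random in this model. We can describe exactly which recourse costs it produces.

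**THEOREM 7.1** (the scope of fixed recourse). *Let $X\subset\mathbb R^n$ be a convex body, and let $f:\Xi\times X\to\mathbb R$. The following are equivalent:*

(a) *There are a complete model and a bounded map $h$ such that $f(\xi,x)=\Phi(h(\xi)-Tx)$ on $\Xi\times X$.*

(b) *The functions $f(\xi,\cdot)$ are convex, have a common Lipschitz constant, and form a set of finite box dimension $D$ in the uniform norm.*

*In this case $n+\lfloor2D\rfloor+3$ rows suffice, and $h$ can be taken measurable if every $f(\cdot,x)$ is measurable.*

*Proof.* A finite sublinear function is Lipschitz, so (a) implies (b).

Assume (b), with Lipschitz constant $\Lambda$, and let $N=\lfloor2D\rfloor+1$. Lemma 3.1 gives a bounded map $\gamma:\Xi\to\mathbb R^N$, which is a Borel function of $f(\xi,\cdot)$, such that

$$|\gamma(\xi)-\gamma(\zeta)|^2\ge\|f(\xi,\cdot)-f(\zeta,\cdot)\|_\infty.$$

Define

$$\Phi(x,t,g,s)=\sup\big\{\langle a,x\rangle+(b-|\gamma(\zeta)|^2)\,t+2\langle\gamma(\zeta),g\rangle-s\big\}.$$

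The supremum runs over $\zeta\in\Xi$ and the affine minorants $\langle a,\cdot\rangle+b$ of $f(\zeta,\cdot)$ on $X$ that have $|a|\le\Lambda$ and are exact at some point of $X$. All the coefficients are bounded, so $\Phi$ is finite and sublinear.

Put $h(\xi)=(0,1,\gamma(\xi),|\gamma(\xi)|^2)$ and $Tx=(-x,0,0,0)$. At each point of $X$, one of these minorants of $f(\zeta,\cdot)$ is exact. Therefore

$$\Phi(h(\xi)-Tx)=\sup_\zeta\big\{f(\zeta,x)-|\gamma(\xi)-\gamma(\zeta)|^2\big\}=f(\xi,x).\qquad∎$$

With a random recourse matrix, the Lipschitz constants may blow up as that matrix degenerates. For semialgebraic data, a scalar weight absorbs this.

**COROLLARY 7.2** (elimination of random recourse). *Let $X$ and $X'$ be full-dimensional polytopes in $\mathbb R^n$ with $X\subset\operatorname{int}X'$, and let $\Xi\subset\mathbb R^d$. Let $f:\Xi\times X'\to\mathbb R$ be semialgebraic and convex in $x$, and put $\lambda(\xi)=1+\sup_{X'}|f(\xi,\cdot)|$. There are a complete model with at most $n+2d+3$ rows and a bounded Borel map $h$ such that*

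$$f(\xi,x)=\lambda(\xi)\,\Phi(h(\xi)-Tx)\qquad\text{on }\Xi\times X.$$

*Let $\mathsf P$ be any probability measure on $\Xi$ under which $f(\cdot,x)$ is integrable for all $x\in X'$. Then $\bar\lambda=\int\lambda\,d\mathsf P$ is finite, and for some compactly supported probability measure $\mathsf P'$,*

$$\int f(\xi,x)\,\mathsf P(d\xi)=\bar\lambda\int\Phi(w-Tx)\,\mathsf P'(dw)\qquad\text{for all }x\in X.$$

*Proof.* By convexity, $\sup_{X'}|f(\xi,\cdot)|$ is at most a constant times the largest value of $|f(\xi,\cdot)|$ at the vertices of $X'$ and at one fixed interior point. Thus $\lambda$ is finite, and it is integrable under the stated hypothesis.

The functions $f(\xi,\cdot)/\lambda(\xi)$ are convex and bounded by 1 in absolute value on $X'$. They therefore have a common Lipschitz constant $\Lambda$ on $X$. Their uniform distances on $X$ are at most $1+\Lambda$ times the Hausdorff distances between their graphs over $X$. By Proposition 5.3(a), they form a set of box dimension at most $d$. Apply Theorem 7.1, and let $\mathsf P'$ be the image of $(\lambda/\bar\lambda)\mathsf P$ under $h$. ∎

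The corollary covers linear and semidefinite recourse problems whose costs, technology matrix, recourse matrix, and right-hand side are all polynomial in $\xi$. One takes for $\Xi$ the set of $\xi$ whose recourse cost is finite on $X'$. The resulting model $(\mathcal W,T)$ is the same for every distribution, and its number of rows is bounded independently of the size of the original second stage.
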